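\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\veps{\varepsilon}
\newcommand\bL{\mathbf{L}}
\newcommand\bO{\boldsymbol{\Omega}}
\newcommand\tY{\widetilde Y}
\newcommand\cI{\mathcal I}
\newcommand\cJ{\mathcal J}
\newcommand\cM{\mathcal M}
\newcommand\cS{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{On the singular value distribution of the least squares error of a non-explosive vector autoregression in the ultra-dimensional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

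\begin{document}
\maketitle

\begin{abstract}
Let $y_t=Ay_{t-1}+\veps_t$ be a $p$-dimensional autoregression whose noise has independent standardised coordinates with bounded fourth moments, and let $\hat A$ be the least squares estimator based on $T$ observations. The spectral radius of $A$ is at most one; its norm and its Jordan structure are unrestricted. We find limits, in probability, of the singular value distribution of the estimation error when $p\to\infty$ and $p/T\to0$. First, the studentised error follows the quarter law provided that no positive fraction of the eigenvalues of $A$ lies within $O(p/T)$ of a single point of the unit circle. All the eigenvalues may be unit roots. Second, when $y_0=0$, the error $\sqrt{T/p}\,(\hat A-A)$ follows a deformed quarter law without this proviso, whenever the inverse controllability Gramian has a limiting spectral distribution. Third, the proviso in the first result is necessary when $A$ is symmetric, the noise is Gaussian and $y_0=0$.
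\end{abstract}

\section{Introduction}

Let $(\veps_t)_{t\ge1}$ be real random vectors $\veps_t=(\veps_{it})_{1\le i\le p}$ whose coordinates are all independent and satisfy
\begin{align}\label{four}
\E\veps_{it}=0,\qquad \E\veps_{it}^2=1,\qquad \E\veps_{it}^4\le\mu_4
\end{align}
for a constant $\mu_4$. Given a nonrandom real $p\times p$ matrix $A$ with spectral radius $\rho(A)\le1$, consider the autoregression
\begin{align}\label{var}
y_t=Ay_{t-1}+\veps_t,\qquad 1\le t\le T,
\end{align}
and its sample auto-covariance matrices
\[
\hat\Gamma_0=\frac1T\sum_{t=1}^Ty_{t-1}y_{t-1}^\top,\qquad
\hat\Gamma_1=\frac1T\sum_{t=1}^Ty_ty_{t-1}^\top .
\]
A least squares estimator is any measurable solution of $\hat A\hat\Gamma_0=\hat\Gamma_1$. We study the {\em error} and the {\em studentised error}
\begin{align}\label{target}
D_T=\sqrt{\frac Tp}\,(\hat A-A),\qquad R_T=D_T\hat\Gamma_0^{1/2}
\end{align}
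in the {\em ultra-dimensional regime}
\begin{align}\label{regime}
p\to\infty,\qquad T\to\infty,\qquad p/T\to0 .
\end{align}
The matrix $R_T$ is the multivariate $t$-statistic of the model.

The starting point is the case $A=0$. \citet{WY15} proved that, under \eqref{four} and \eqref{regime}, the singular value distribution of $\sqrt{T/p}\,\hat\Gamma_1$ then tends to the {\em quarter law}, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. When $p/T$ has a positive limit, the corresponding law was found by \citet{LPY} and \citet{WY16}. For dependent observations, \citet{WAP} and \citet{BB} study auto-covariance matrices in the regime \eqref{regime} for stationary linear processes, under norm bounds and structural conditions on the coefficient matrices.

The memory of the model \eqref{var} can be much longer than these conditions allow. In fixed dimension, the Gaussian limit of \citet{MW} is replaced by functionals of Brownian motion in the presence of unit roots \citep{CW}. In high dimension, random walks give rise to spectral laws of their own \citep{OW,BG}. For a general $A$ with $\rho(A)\le1$ there are upper bounds on $\|\hat A-A\|$, due to \citet{Sim}, \citet{SR} and \citet{TP}; see \citet{ZT} for recent refinements. The general bounds depend on Gramians or on the Jordan form of $A$, and they do not identify a limit. This leaves the question of how far the quarter law extends within the class of all non-explosive autoregressions.

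Our answer involves only the eigenvalues $\lambda_1,\dots,\lambda_p$ of $A$, through the condition
\begin{align}\label{spread}
\sup_{|z|=1}\ \frac1p\,\#\Big\{i:\ |\lambda_i-z|\le M\frac pT\Big\}\longrightarrow0
\qquad\text{for every fixed }M>0 .
\end{align}
Section~\ref{stud} shows that \eqref{spread} implies the quarter law for $R_T$, for any nonrandom $y_0$. Section~\ref{raw} drops \eqref{spread} and determines the limit for $D_T$ when $y_0=0$, in terms of the limiting spectrum of the inverse Gramian. Both results hold under the moment condition \eqref{four} and in the whole regime \eqref{regime}, with no assumption on $\|A\|$, on the eigenvectors or on mixing. Section~\ref{nec} shows that \eqref{spread} is necessary for symmetric $A$, Gaussian noise and $y_0=0$. Our convergences are in probability. They concern empirical distributions, and we make no claim about the largest singular value.

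The main difficulty is that $\hat\Gamma_0$ need not be close to any nonrandom matrix. We show that, under \eqref{spread}, it can nevertheless be described accurately at an information cost of $o(p^2)$. Revealing this description at time zero disturbs the noise only slightly, and it turns $R_T$ into a martingale up to negligible terms. The relation between information and drift is known from enlargement of filtrations \citep{ADI}, and a similar idea controls selection bias in \citet{RZ}. Our weighting of the observations is related to operator scaling \citep{Gur} and to the reweighting of rows in \citet{Coh}. Two technical lemmas are proved in the appendices.

\section{Quarter law for the studentised error}\label{stud}

\begin{theorem}\label{th1}
Assume that:
\begin{itemize}
\item[(a).] the variables $\veps_{it}$ are independent and satisfy \eqref{four}, and $y_0$ is nonrandom;
\item[(b).] $p$ and $T$ satisfy \eqref{regime};
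\item[(c).] $\rho(A)\le1$, and the eigenvalues of $A$ satisfy \eqref{spread}.
\end{itemize}
Then the empirical distribution of the singular values of $R_T$ converges weakly, in probability, to the quarter law.
\end{theorem}

\begin{remark}
Condition \eqref{spread} holds if $(1-\rho(A))T/p\to\infty$, however large $\|A\|$ may be. It also holds if the eigenvalue distribution of $A$ has a limit with no atom on the unit circle. An example is the cyclic permutation matrix, for which no linear combination of the coordinates is stationary.
\end{remark}

\begin{remark}
Since the sequence of initial values is arbitrary, conditioning extends the theorem to any $y_0$ independent of the noise. A noise of the form $\Sigma^{1/2}\veps_t$ with $\Sigma\succ0$ is reduced to ours by a change of coordinates, which leaves \eqref{spread} unchanged.
\end{remark}

We first fix some notation. Let $E$ and $Y$ be the $T\times p$ matrices with rows $\veps_t^\top$ and $y_{t-1}^\top$, and let $\Pi$ be the orthogonal projection onto the column space of $Y$. Then
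\begin{align}\label{proj}
Y(\hat A-A)^\top=\Pi E,\qquad R_TR_T^\top=\frac1pE^\top\Pi E .
\end{align}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $M^+$ for the Moore--Penrose inverse, and $n(x,M)$ for the number of singular values of $M$ exceeding $x$. Recall that
\begin{align}\label{fan}
n(x+x',M+M')\le n(x,M)+n(x',M'),\quad n(xx',MM')\le n(x,M)+n(x',M').
\end{align}
Call a sequence of random matrices {\em negligible} if $\E n(x,M)/p\to0$ for all $x>0$, and {\em tight} if $\limsup_p\E n(x,M)/p\to0$ as $x\to\infty$. A matrix with $\|M\|_F^2=o_P(p)$ is negligible. By \eqref{fan}, the product of a tight and a negligible matrix is negligible, and adding a negligible matrix does not change a limiting singular value distribution.

We identify a $T\times p$ matrix with the vector in $\R^T\otimes\R^p$ obtained by stacking its rows. Bold letters denote operators on this space; for a $T\times T$ matrix such as $\Omega$ we put $\bO=\Omega\otimes I_p$. A centred random $T\times p$ matrix $\xi$ is called {\em $\kappa$-white} if its covariance is the identity and
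\[
\Var\langle\xi,\mathbf M\xi\rangle\le\kappa\|\mathbf M\|_F^2\qquad\text{for all nonrandom }\mathbf M .
\]
By \eqref{four}, this holds with $\kappa=\mu_4+2$ for $E$, and for every array with identity covariance that is linear in the $\veps_{it}$. If the columns of $X$ are linear functions $M_a\xi$ of a $\kappa$-white array, then
\begin{align}\label{gram}
\E\|X^\top X-\E X^\top X\|_F^2\le\kappa\sum_{a,b}\|M_a^\top M_b\|_F^2=\kappa\|\E XX^\top\|_F^2 .
\end{align}
Unless stated otherwise, constants $C$ depend only on $\kappa$ and $\mu_4$.

The proof rests on two propositions. The first gives the correct order of magnitude for every non-explosive $A$.

\begin{proposition}\label{tail}
Let $\rho(A)\le1$ and let $\xi$ be $\kappa$-white, with rows $\xi_t^\top$. Let $\zeta$ be a centred $T\times p$ array with covariance at most the identity, whose cross-covariance with $\xi$ is a diagonal operator, and such that
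\begin{align}\label{cross}
\Var\langle\zeta,\mathbf M\xi\rangle\le\kappa\Big(\|\mathbf M\|_F^2+p\sum_a\mathbf M_{aa}^2\Big)\qquad\text{for all nonrandom }\mathbf M .
\end{align}
(One may take $\zeta=\xi$.) Let $y_t=Ay_{t-1}+\xi_t$, where $y_0$ may depend on $\xi$. Let $\Pi'$ be the projection onto the sum of the column space of $Y$ and a nonrandom subspace of dimension at most $p$. Then
\[
\E\, n(x\sqrt p,\Pi'\zeta)\le Cp/\sqrt x,\qquad x\ge1 .
\]
\end{proposition}

The second says that the regressors can be orthonormalised using little information on the noise. Here $\mathrm I(\cdot\,;\cdot)$ denotes mutual information.

\begin{proposition}\label{info}
Under the conditions of Theorem~\ref{th1} there are, on an extended probability space, random invertible $p\times p$ matrices $\Xi$ such that
\[
\mathrm I(E;\Xi)=o(p^2),\qquad \E\|\Xi^\top Y^\top Y\Xi-I_p\|_F^2=o(p).
\]
\end{proposition}

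We also need a martingale limit theorem, proved in Appendix~\ref{appB}. Let $V$ be nonrandom with $0\preceq V\preceq I_p$, and suppose that its spectral distribution tends to $H$. If $G$ is a $p\times p$ standard Gaussian matrix, the singular value distribution of $V^{1/2}G/\sqrt p$ tends almost surely to a law $\mu_H$ \citep{Sil}. The image of $\mu_H$ under $x\mapsto x^2$ has as its Stieltjes transform the unique solution in the upper half-plane of
\begin{align}\label{mp}
m(z)=-\frac1z\int\frac{dH(v)}{1+v\,m(z)} .
\end{align}
For $H=\delta_1$, $\mu_H$ is the quarter law.

\begin{lemma}\label{mart}
Order the pairs $(t,i)$ lexicographically. Let the entries $e_{it}$ of a $T\times p$ matrix $e$ be martingale differences for some filtration in this order. Suppose that their conditional third absolute moments are at most $b=o(\sqrt p)$, and that their conditional variances are $1+a_{it}+a'_{it}$, where the $a_{it}$ are nonrandom, $\max|a_{it}|\to0$ and $\E\sum a_{it}'^2=o(p^2)$. Let the $t$-th row of $X$ be measurable with respect to the past of $(t,1)$, and let $\|X^\top X-V\|_F^2=o_P(p)$ with $V$ as above. Then the singular value distribution of $X^\top e/\sqrt p$ tends to $\mu_H$ in probability.
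\end{lemma}

We deduce the theorem from these statements before proving them.

\begin{proof}[Proof of Theorem~\ref{th1}]
Take $\Xi$ from Proposition~\ref{info} and put $X=Y\Xi$. Let $B\to\infty$ so slowly that $B^6=o(p)$ and $B^4\,\mathrm I(E;\Xi)=o(p^2)$. Write $E=E'+E''$, where the entries of $E'$ are the variables $\veps_{it}\mathbf 1_{\{|\veps_{it}|\le B\}}$, centred.

The entries of $E''$ have variance at most $\mu_4/B^2$. The pair $\xi=E$, $\zeta=BE''/\sqrt{\mu_4}$ satisfies \eqref{cross} with a constant depending on $\mu_4$: the off-diagonal terms contribute at most $2\|\mathbf M\|_F^2$ to the variance, and the diagonal terms at most $CB^2\sum\mathbf M_{aa}^2$. By Proposition~\ref{tail}, $\Pi E''/\sqrt p$ is negligible.

Now use the filtration in which the past of $(t,i)$ is generated by $\Xi$ and the preceding entries of $E$. The rows of $X$ are measurable as required in Lemma~\ref{mart}. Let $k_{it}$ be the relative entropy of the conditional law of $\veps_{it}$, given its past, with respect to its unconditional law. By independence and the chain rule,
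\[
\E\sum_{t,i}k_{it}=\mathrm I(E;\Xi).
\]
Decompose $E'=e+d$, where $d$ is the matrix of conditional means. The entries of $E'$ are bounded by $2B$, and their variances are $1+O(B^{-2})$. By Pinsker's inequality, $d_{it}^2\le CB^2k_{it}$, and the conditional variance of each entry differs from the unconditional one by at most $CB^2k_{it}^{1/2}$. Hence $\E\|d\|_F^2=o(p^2)$, so that $\Pi d/\sqrt p$ is negligible, and Lemma~\ref{mart} applies to $e$ with $V=I_p$. Thus $X^\top e/\sqrt p$ follows the quarter law in the limit.

Finally, $\Pi e$ has the same singular values as $((X^\top X)^+)^{1/2}X^\top e$, and $((X^\top X)^+)^{1/2}-I_p$ is negligible. The theorem follows from \eqref{proj}.
\end{proof}

\subsection{Preliminary steps: weighting the observations}

Let $y_t=Ay_{t-1}+\xi_t$, with $\rho(A)\le 1$ and $\xi$ $\kappa$-white. Let $\mathcal E\subset\R^T$ be the span of the sequences $((A^{t-1})_{ab})_{1\le t\le T}$. By the Cayley--Hamilton theorem, $\dim\mathcal E\le p$. Fix a nonrandom subspace $\mathcal U\supset\mathcal E$ with $\dim\mathcal U\le2p$, and let $Q$ be the projection onto $\mathcal U^\perp$. For a positive definite $p\times p$ matrix $W$, put
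\[
\tY=YW^{1/2},\qquad \bL=\sum_{l\ge1}\sigma^l\otimes W^{1/2}A^{l-1},\qquad \Psi=\E\, Q\tY\tY^\top Q,
\]
where $\sigma$ is the lower shift on $\R^T$. The columns of $\tY-\bL\xi$ lie in $\mathcal E$. In particular, $Q\tY$ is linear in $\xi$ and does not involve $y_0$.

\begin{lemma}\label{weights}
For $1\le K\le T/(200p)$, $W$ can be chosen so that
\[
\Omega=Q(I+K\Psi)^{-1}Q\quad\text{satisfies}\quad \E\,\tY^\top\Omega\tY=I_p .
\]
With this choice, $0\preceq\Omega\preceq I$ and
\begin{gather}
\tr\Psi(I+K\Psi)^{-1}=\|\bO^{1/2}\bL\|_F^2=p,\qquad \tr(I-\Omega)\le(K+2)p,\label{w1}\\
\E\|\tY^\top\Omega\tY-I_p\|_F^2\le\kappa p/K .\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $\Psi=\Psi(W)$ is linear and monotone in $W$. Consider
\[
f(W)=-\log\det W+K^{-1}\log\det(I+K\Psi(W)).
\]
For a unit vector $v$ and $y_0=0$, the covariance of $Yv$ has rank $T-1$, since each $v^\top y_t$ contains the new term $v^\top\xi_t$. Hence $\Psi(vv^\top)$ has rank at least $T-1-2p\ge K(p+1)$. By compactness of the sphere,
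\[
f(W)\ge-\log\det W+(p+1)\log(1+c\|W\|)
\]
for some $c>0$ independent of $W$. So $f$ has a minimiser, and its first order condition is $W^{-1}=\E Y^\top\Omega Y$. Taking traces gives \eqref{w1}. For \eqref{w2}, apply \eqref{gram} to $\Omega^{1/2}\tY$: the matrix $\Psi(I+K\Psi)^{-1}$ has trace $p$ and norm at most $1/K$.
\end{proof}

The spectrum of $A$ enters only through the next lemma, which is deterministic. Its proof is in Appendix~\ref{appA}.

\begin{lemma}\label{det}
Let $W$ be as in Lemma~\ref{weights}.
\begin{itemize}
\item[(i).] We have $\log\det(I+p\,\bL\bL^\top)\le CKp^2$, with $C$ absolute.
\item[(ii).] Assume \eqref{regime} and \eqref{spread}, and fix $K$ and $a$. For any orthogonal projections $P$ on $\R^T$ of rank at most $ap$,
\[
\log\det(I+ap\,\mathbf P\bL\bL^\top\mathbf P)=o(p^2).
\]
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition~\ref{tail}}

Put $K=\sqrt x$. If $K>T/(200p)$, the claim follows from $\E n(x\sqrt p,\zeta)\le T/x^2$. Otherwise apply Lemma~\ref{weights}, with $\mathcal U$ the sum of $\mathcal E$ and the given subspace, and put
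\[
\cS=\tY^\top\Omega\tY,\qquad \cM=\tY^\top\Omega\zeta .
\]
For $v\in\R^T$, minimise both sides of $|v-w|^2\ge(v-w)^\top\Omega(v-w)$ over $w$ in the range of $\Pi'$. As $\Omega$ vanishes on $\mathcal U$, this gives
\begin{align}\label{split}
\zeta^\top\Pi'\zeta\preceq\zeta^\top(I-\Omega)\zeta+\cM^\top\cS^+\cM .
\end{align}
By \eqref{w1}, the first term has expected trace at most $(K+2)p^2$. Next, $\cM_{ai}=\sum_t\zeta_{ti}(\bO\bL\xi)_{ta}$. Summing \eqref{cross} over $a$ and $i$ yields
\[
\E\|\cM-\E\cM\|_F^2\le2\kappa p\|\bO\bL\|_F^2\le2\kappa p^2 .
\]

It remains to bound $\E\cM$. Let $\mathbf D$ be the cross-covariance of $\xi$ and $\zeta$; it is a diagonal contraction. For an orthogonal $p\times p$ matrix $O$, put
\[
\mathbf N=\sqrt p\,(I_T\otimes O)\bL\mathbf D,\qquad \mathbf F=I-\mathbf N .
\]
Then $\tr\bO\mathbf N=\sqrt p\,\tr(O\,\E\cM)$ and $\|\bO^{1/2}\mathbf N\|_F^2\le p^2$. As $\mathbf N$ is strictly lower triangular, $\tr\log\mathbf F\mathbf F^\top=0$. Split this trace with the weights $\bO$ and $I-\bO$, and use respectively
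\[
\log\mathbf F\mathbf F^\top\preceq\mathbf F\mathbf F^\top-I,\qquad
\log\mathbf F\mathbf F^\top\preceq(\log2)I+\log(I+\mathbf N\mathbf N^\top).
\]
The second inequality follows from operator monotonicity of the logarithm. We obtain
\[
0\le-2\sqrt p\,\tr(O\,\E\cM)+p^2+(K+2)p^2+\log\det(I+p\,\bL\bL^\top).
\]
By Lemma~\ref{det}(i), and since $O$ is arbitrary, the singular values of $\E\cM$ sum to at most $CKp^{3/2}$.

From \eqref{split} and \eqref{fan}, $n(x\sqrt p,\Pi'\zeta)$ is at most
\[
n\Big(\frac{x\sqrt p}2,(I-\Omega)^{1/2}\zeta\Big)+n\big(2,(\cS^+)^{1/2}\big)
+n\Big(\frac{x\sqrt p}8,\cM-\E\cM\Big)+n\Big(\frac{x\sqrt p}8,\E\cM\Big).
\]
By the preceding bounds and \eqref{w2}, the expectation of this sum is at most
\[
Cp\big(Kx^{-2}+K^{-1}+x^{-2}+Kx^{-1}\big)\le Cp/\sqrt x .
\]
This proves the proposition.\qed

\subsection{Proof of Proposition~\ref{info}}

For each fixed $K\ge1$ we construct $\Xi$ with $\mathrm I(E;\Xi)=o(p^2)$ and with expected squared error at most $Cp/K$. Letting $K\to\infty$ slowly then gives the proposition.

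Apply Lemma~\ref{weights} with $\xi=E$ and $\mathcal U=\mathcal E$, and put $\gamma=K^{-2}$. Let $P$ project onto the span of $\mathcal E$ and the eigenvectors of $\Psi$ with eigenvalues above $\gamma$. By \eqref{w1}, $q=\rank P\le3p/\gamma$, and $(I-P)\Psi$ has trace at most $2p$ and norm at most $\gamma$. So \eqref{gram} gives
\[
\tY^\top(I-P)\tY=V_0+\Delta,\qquad \E\|\Delta\|_F^2\le2\kappa\gamma p,
\]
with $V_0\succeq0$ nonrandom.

The other part of $\tY$ need not concentrate, and we observe it through noise. With an independent $T\times p$ standard Gaussian matrix $G$, put
\[
\hat Y=P\tY+N,\qquad N=\gamma p^{-1/2}PG .
\]
Then $\E\|N\|_F^2\le3\gamma p$ and $\E\|N^\top N\|_F^2=\gamma^4p^{-1}q(q+p+1)\le C\gamma^2p$. Since the Gaussian law maximises entropy for a given covariance, Lemma~\ref{det}(ii) gives
\[
\mathrm I(E;\hat Y)\le\tfrac12\log\det(I+\gamma^{-2}p\,\mathbf P\bL\bL^\top\mathbf P)=o(p^2).
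\]
Define
\[
\eta=K^{-1/2},\qquad \bar S=\hat Y^\top\hat Y+V_0+\eta I_p,\qquad \Xi=W^{1/2}\bar S^{-1/2}.
\]
As $\Xi$ is a function of $\hat Y$, the information bound holds. Moreover,
\begin{align}\label{dec}
\tY^\top\tY=(\hat Y-N)^\top(\hat Y-N)+V_0+\Delta .
\end{align}
Using $\|\hat Y\bar S^{-1/2}\|\le1$ and $\|\bar S^{-1}\|\le1/\eta$, we find
\[
\|\Xi^\top Y^\top Y\Xi-I_p+\eta\bar S^{-1}\|_F\le2\eta^{-1/2}\|N\|_F+\eta^{-1}\big(\|N^\top N\|_F+\|\Delta\|_F\big).
\]
The right side has second moment at most $Cp/K$.

To remove $\eta\bar S^{-1}$, note that \eqref{dec} implies $2\bar S\succeq\tY^\top\Omega\tY-2N^\top N-\Delta$. By \eqref{w2}, the expected number of eigenvalues of $\bar S$ below $1/4$ is therefore at most $Cp/K$. Hence
\[
\E\|\eta\bar S^{-1}\|_F^2\le16\eta^2p+Cp/K\le Cp/K,
\]
which completes the proof.\qed

\section{Limiting distribution of the error for a non-explosive matrix}\label{raw}

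For the matrix $D_T$, condition \eqref{spread} is not needed. The inverses of the Gramians $\Gamma_t=\sum_{l=0}^{t-1}A^l(A^l)^\top$ decrease with $t$, and we put
\[
\Lambda=\lim_{t\to\infty}\Gamma_t^{-1},\qquad 0\preceq\Lambda\preceq I_p .
\]
If $\rho(A)<1$, then $\Lambda$ is the inverse of the stationary covariance matrix.

\begin{theorem}\label{th2}
Assume conditions (a) and (b) of Theorem~\ref{th1}, with $y_0=0$. Let $\rho(A)\le1$, and suppose that the spectral distribution of $\Lambda$ tends to $H$. Then the empirical distribution of the singular values of $D_T$ converges weakly, in probability, to the law $\mu_H$ given by \eqref{mp}.
\end{theorem}

\begin{remark}
A limit $H$ always exists along subsequences. Since $\Lambda\preceq I_p$, the law $\mu_H$ is stochastically dominated by the quarter law. In this sense white noise is the least favourable non-explosive model. In particular, for each $\delta>0$ and every sequence of matrices with $\rho(A)\le1$, all but $o_P(p)$ singular values of $\hat A-A$ are below $(2+\delta)\sqrt{p/T}$.
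\end{remark}

Let $E_-=\sigma E$ and $Y_-=\sigma Y$, and let $\Pi_-$ project onto the column space of $Y_-$. Put
\[
Z=Y\Lambda,\qquad F=E_--Z .
\]

\begin{proposition}\label{back}
Under the conditions of Theorem~\ref{th2},
\[
\E\, n(x\sqrt p,\Pi F)\le Cp/\sqrt x\quad(x\ge1),\qquad \E\|Z^\top Z/T-\Lambda\|_F^2\le Cp^2/T .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th2}]
As $Y=Y_-A^\top+E_-$, we have $(I-\Pi_-)Y=(I-\Pi_-)E_-$. Multiply the first identity in \eqref{proj} by $E_-^\top(I-\Pi_-)/\sqrt{pT}$ and use $\Pi Z=Z$. This gives
\begin{align}\label{ident}
\frac{E_-^\top(I-\Pi_-)E_-}{T}\,D_T^\top
=\frac{Z^\top E}{\sqrt{pT}}+\sqrt{\frac pT}\,\Big(\frac{\Pi F-\Pi_-E_-}{\sqrt p}\Big)^{\!\top}\frac{\Pi E}{\sqrt p}.
\end{align}
The matrices $\Pi E/\sqrt p$ and $\Pi_-E_-/\sqrt p$ are tight by Proposition~\ref{tail}, used with $T$ and $T-1$ observations. The matrix $\Pi F/\sqrt p$ is tight by Proposition~\ref{back}. So the last term of \eqref{ident} is negligible, as is $E_-^\top\Pi_-E_-/T$.

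Also $\E\|E_-^\top E_-/T-I_p\|_F^2\le Cp^2/T=o(p)$. Hence the symmetric matrix multiplying $D_T^\top$ has a kernel of dimension $o_P(p)$, and its pseudo-inverse differs negligibly from $I_p$. It remains to apply Lemma~\ref{mart} with $X=Z/\sqrt T$, $e=E$ and $V=\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{back}]
Suppose first that $\rho(A)<1$, and put $\Gamma=\Lambda^{-1}$. Extend the noise to $t\le0$ by independent standard Gaussian variables, and let $\bar y_t=\sum_{l\ge0}A^l\veps_{t-l}$. Then $y_t=\bar y_t-A^t\bar y_0$ for $t\ge0$. In reversed time,
\[
\bar y_{t-1}=A_*\bar y_t+\nu_t,\qquad A_*=\Gamma A^\top\Gamma^{-1},
\]
where $\nu_t$ is uncorrelated with $\bar y_s$ for $s\ge t$. Thus the $\nu_t$ are mutually uncorrelated. Their covariance $\Sigma_*$ is nonsingular, since that of $(\bar y_{t-1},\bar y_t)$ is. From $A\Gamma A^\top=\Gamma-I_p$ we get
\[
\veps_t-\Lambda\bar y_t=-A\nu_t .
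\]
This vector has covariance $I_p-\Lambda$, so $\|A\Sigma_*^{1/2}\|\le1$.

Let $\bar Z$ and $\bar F$ have rows $(\Lambda\bar y_{t-1})^\top$ and $(-A\nu_{t-1})^\top$, $1\le t\le T$. The reversed sequence $\Sigma_*^{-1/2}\bar y_t$ is an autoregression with spectral radius $\rho(A)$. Its innovations $\Sigma_*^{-1/2}\nu_t$ are linear in the noise, hence $\kappa$-white. The columns of $Y$ lie in the sum of $\mathcal E$ and the span of its regressors. Proposition~\ref{tail}, in reversed time, therefore gives
\begin{align}\label{rev}
\E\, n(x\sqrt p,\Pi\bar F)\le Cp/\sqrt x .
\end{align}

The array $\bar Z$ is the difference of two arrays with covariance at most $I$, so its covariance is at most $4I$. The same bound holds for its two uncorrelated parts $Z$ and $\bar Z-Z$. The latter is a linear function of $\bar y_0\in\R^p$, whence $\E\|\bar Z-Z\|_F^2\le4p$ and $\E\|F-\bar F\|_F^2\le10p$. Together with \eqref{rev}, this proves the first claim. Furthermore, $\Lambda-\E Z^\top Z/T$ is nonnegative with trace at most $4p/T$, and $\|\E ZZ^\top\|\le4p$. The second claim now follows from \eqref{gram}.

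If $\rho(A)=1$, apply the result to $rA$ and let $r\uparrow1$, with $p$ and $T$ fixed. The inverse Gramians are monotone in both $r$ and $t$, so $\Lambda(rA)\to\Lambda(A)$. The matrix $F^\top\Pi F$ is the increasing limit of $F^\top Y(Y^\top Y+\eta I)^{-1}Y^\top F$ as $\eta\downarrow0$. Hence $n(x\sqrt p,\Pi F)$ is lower semicontinuous in $(Y,F)$, and Fatou's lemma gives both claims.
\end{proof}

\section{Necessity of the condition for symmetric matrices}\label{nec}

\begin{theorem}\label{th3}
Let $A$ be symmetric with $\rho(A)\le1$, let the $\veps_{it}$ be independent standard Gaussian variables, and let $y_0=0$. In the regime \eqref{regime}, the singular value distribution of $R_T$ tends to the quarter law in probability if and only if \eqref{spread} holds.
\end{theorem}

\begin{remark}
For example, if $A=\lambda I_p$, the quarter law holds exactly when $(1-|\lambda|)T/p\to\infty$. For real spectra, Theorems~\ref{th1} and~\ref{th3} show that \eqref{spread} is the weakest condition on the eigenvalues alone that guarantees the quarter law. For non-real spectra we prove only sufficiency.
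\end{remark}

For a matrix $X$ with $T$ rows, put $\Phi(X)=\log\det(I+X^\top\Pi X/p)$. Let $G$ be a $T\times p$ standard Gaussian matrix independent of $E$.

\begin{proposition}\label{excess}
In the setting of Theorem~\ref{th3}, if \eqref{spread} fails, then
\[
\limsup_p\ p^{-1}\big(\E\Phi(E)-\E\Phi(G)\big)>0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th3}]
Sufficiency is contained in Theorem~\ref{th1}. By Proposition~\ref{tail}, $\log(1+x^2)$ is uniformly integrable under the mean singular value distributions of $R_T$. If the quarter law held, $\E\Phi(E)/p$ would tend to the integral of this function against it. The same is true of $\E\Phi(G)/p$, since $\Pi$ has rank $p$ almost surely. By Proposition~\ref{excess}, \eqref{spread} must then hold.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{excess}]
By rotation invariance, $A$ may be taken diagonal. The change $y_t\mapsto(-1)^ty_t$ replaces $A$ by $-A$. So, along a subsequence, we may assume that at least $\alpha p$ eigenvalues lie in $[1-Mp/T,1]$, for fixed $\alpha,M>0$. The constants $c,C$ below may depend on $\alpha$ and $M$, but not on the small number $\beta$ introduced in Step 1.

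The $i$-th column of $Y$ is $L_{\lambda_i}E_i$, where $E_i$ is the $i$-th column of $E$ and $L_\lambda=\sigma(I-\lambda\sigma)^{-1}$. For $0\le\lambda\le\mu\le1$, the identity $L_\lambda=L_\mu(I-(\mu-\lambda)L_\lambda)$ gives
\begin{align}\label{mono}
L_\lambda L_\lambda^\top\preceq4L_\mu L_\mu^\top .
\end{align}
With $h_\lambda=(\lambda^{t-1})_{t\le T}$, a direct computation gives
\begin{align}\label{ar}
\Theta_\lambda:=(\lambda^{|t-s|})_{t,s\le T}=I+\lambda(L_\lambda+L_\lambda^\top)=(1-\lambda^2)L_\lambda L_\lambda^\top+h_\lambda h_\lambda^\top .
\end{align}
We also use a standard Gaussian bound. A matrix with $n$ independent centred Gaussian columns, each with covariance at most $\Sigma$, has norm at most $(\tr\Sigma)^{1/2}+2(n\|\Sigma\|)^{1/2}$ with probability at least $1-e^{-n/2}$.

\medskip\noindent{\bf Step 1.}
Put $n=\lfloor\alpha p/4\rfloor$ and $k=\lfloor\beta p\rfloor\le n$. We find a set $\cI$ of $k$ coordinates with the following property. Let $\Pi_0$ project onto the span of the columns of $Y$ outside $\cI$, and let $Q_0=I-\Pi_0$. Then, for large $p$, with probability at least $1/20$,
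\begin{align}\label{good}
\|Q_0L_{\lambda_i}\|_F^2\le CT^2/p,\qquad \tr(Q_0L_{\lambda_i})\le-cT\qquad\text{for all }i\in\cI .
\end{align}
Since $\tr L_\lambda=0$ and $p=o(T)$, \eqref{ar} shows that the second bound follows from $\tr\Pi_0\Theta_{\lambda_i}\ge cT$. Let $\delta>0$ be a small constant depending only on $\alpha$. One of the following two cases occurs.

\medskip\noindent{\bf Case 1:} at least $2n$ eigenvalues lie in $[1-\delta p/T,1]$.

Let $\cJ$ index the $n$ largest of them and $\cI$ the $k$ smallest, and put $\lambda=\max_{\cI}\lambda_i$. Let $P$ project onto the first $m=\lfloor n/2\rfloor$ left singular vectors of $L_1$. The $j$-th singular value of $L_1$ is at most $T/j$. By \eqref{mono} and the Gaussian bound, both $\|(I-P)L_\lambda\|_F^2$ and, with probability tending to one, $\|(I-P)Y_\cJ\|^2$ are at most an absolute constant times $T^2/n$.

Put $U=(PY_\cJ)^+PL_\lambda$. On the range of $P$, \eqref{mono} shows that $2(PL_\lambda L_\lambda^\top P)^{-1/2}PY_\cJ$ is distributed as an $m\times n$ standard Gaussian matrix plus an independent matrix. The squared Frobenius norm of its pseudo-inverse is the sum of the inverse squared distances from each row to the span of the others. Hence $\E\|U\|_F^2\le4m/(n-m-1)$. As in the range-finding argument of \citet{HMT}, $P(L_\lambda-Y_\cJ U)=0$ implies
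\[
\|Q_0L_\lambda\|_F\le\|(I-P)L_\lambda\|_F+\|(I-P)Y_\cJ\|\,\|U\|_F .
\]
So, with probability at least $1/3$, $\|Q_0L_{\lambda_i}\|_F^2\le C_0T^2/n$ for all $i\in\cI$, with $C_0$ absolute.

The vector $h_{\lambda_i}$ differs from $\lambda_i^j$ times the $j$-th column of $L_{\lambda_i}$ by a vector of squared norm at most $j$. Averaging over $j\le l=\lceil T/\sqrt p\,\rceil$ gives
\[
|Q_0h_{\lambda_i}|^2\le2l+2\|Q_0L_{\lambda_i}\|_F^2/l=o(T).
\]
With $\delta=\alpha/(20C_0)$, \eqref{ar} now yields $\tr Q_0\Theta_{\lambda_i}\le T/2+o(T)$. As $\tr\Theta_{\lambda_i}=T$, \eqref{good} follows.

\medskip\noindent{\bf Case 2:} at least $2n$ eigenvalues lie in $[1-Mp/T,1-\delta p/T]$.

Choose disjoint sets $\cI$ and $\cJ$ of sizes $k$ and $n$ among them. For $\lambda,\mu$ in this interval,
\[
\|L_\mu\|\le CT/p,\qquad\|L_\mu\|_F^2\le CT^2/p,\qquad\|L_\mu^\top L_\lambda\|_F^2\ge cT^4/p^3 .
\]
The last bound holds because the entries with $s,t\le T/2$ and $|s-t|\le T/p$ are at least $cT/p$. The first part of \eqref{good} is immediate, and $\|Y_\cJ\|^2\le CT^2/p$ with probability tending to one.

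Take $\lambda=\min_\cI\lambda_i$. By the Paley--Zygmund inequality, $\|Y_\cJ^\top L_\lambda\|_F^2\ge cT^4/p^2$ with probability at least $1/12$. On both events, $\Pi_0\succeq Y_\cJ Y_\cJ^\top/\|Y_\cJ\|^2$ and \eqref{mono} give $\|\Pi_0L_{\lambda_i}\|_F^2\ge cT^2/p$ for all $i\in\cI$. By \eqref{ar}, $\tr\Pi_0\Theta_{\lambda_i}\ge cT$, and \eqref{good} follows again.

\medskip\noindent{\bf Step 2.}
Write $E_\cI^\top\Pi E_\cI/p=N_0+N_1$, where
\[
N_0=E_\cI^\top\Pi_0E_\cI/p,\quad N_1=\cM^\top\cS^{-1}\cM/p,\quad \cM=Y_\cI^\top Q_0E_\cI,\quad \cS=Y_\cI^\top Q_0Y_\cI .
\]
The matrix $pN_0$ is Wishart with $p-k$ degrees of freedom. Condition on the columns outside $\cI$, and suppose that \eqref{good} holds. The conditional mean of $\cM$ is diagonal with entries at most $-cT$. The variances of its entries sum to at most $Ck^2T^2/p\le C\beta kT^2$, and $\tr\cS$ has mean at most $CkT^2/p$.

If $\beta$ is small, Markov's inequality shows that two events hold together with conditional probability at least $1/2$: at most $k/4$ singular values of $\cM$ are below $cT/2$, and at most $k/4$ eigenvalues of $\cS$ exceed $CT^2/p$. Consequently,
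\begin{align}\label{n1}
\mathbb P\big(N_1\text{ has at least }k/2\text{ eigenvalues}\ge c\big)\ge1/40 .
\end{align}

\medskip\noindent{\bf Step 3.}
In the argument of $\Phi$, replace the columns $E_j$, $j\notin\cI$, by $G_j$ one at a time, keeping $\Pi$ unchanged. If $X$ denotes the other $p-1$ columns at one such step, then
\[
\Phi([X,v])-\Phi(X)=\log(1+v^\top H_\Pi v/p),\qquad v^\top H_\Pi v=\min_a\big\{|\Pi(v-Xa)|^2+p|a|^2\big\}.
\]
Let $\Pi_j$ project onto the span of the columns of $Y$ other than the $j$-th. Then $0\preceq H_{\Pi_j}\preceq H_\Pi\preceq I$, the difference has rank at most one, and $H_{\Pi_j}$ is independent of $E_j$. Therefore
\[
\E\log\Big(1+\frac{E_j^\top H_\Pi E_j}p\Big)\ge\E\log\Big(1+\frac{G_j^\top H_{\Pi_j}G_j}p\Big)\ge\E\log\Big(1+\frac{G_j^\top H_\Pi G_j}p\Big)-\frac1p .
\]
It follows that $\E\Phi(E)\ge\E\Phi([G_{\cI^c},E_\cI])-1$.

Let $J$ be the leading $k\times k$ block of $(I_p+G'G'^\top/p)^{-1}$, where $G'$ is an independent $p\times(p-k)$ standard Gaussian matrix. By rotation invariance,
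\[
\E\Phi([G_{\cI^c},E_\cI])=\E\Phi(G_{\cI^c})+\E\log\det\big(I+J(N_0+N_1)\big).
\]
The same formula gives $\E\Phi(G)$ when $N_1$ is replaced by $N_2$, with $pN_2$ an independent Wishart matrix with $k$ degrees of freedom.

Adding $N_2$ to $N_0$ increases the log-determinant by at most $\tr N_2$, whose mean is $k^2/p$. Adding $N_1$ increases it by $\log\det(I+(J^{-1}+N_0)^{-1}N_1)\ge0$, and $\|J^{-1}+N_0\|\le12$ with probability tending to one. By \eqref{n1},
\[
\E\Phi(E)-\E\Phi(G)\ge ck-k^2/p-1 .
\]
Taking $\beta$ small completes the proof.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{det}}\label{appA}

\subsection{Comparison with a circulant matrix}

For $|z|<1$ and $\tau>0$, put
\[
\ell(z)=zW^{1/2}(I-zA)^{-1},\qquad \phi(z)=\|\ell(z)\|_F^2,\qquad u(z)=\log\det\big(I+e^2\tau\,\ell(z)^*\ell(z)\big).
\]
Then $0\le u\le e^2\tau\phi$. The function $u$ is subharmonic, being the logarithm of a sum of squared moduli of analytic functions. Let $\varrho=e^{-1/T}$, and let $\int$ denote the average over the circle $|z|=\varrho$.

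For $|z_0|=\varrho$, let $D=\mathrm{diag}(z_0^t)_{t\le T}$, so that $\|D\|\le1$ and $\|D^{-1}\|\le e$. With $\sigma_\circ$ the cyclic shift, put
\[
\bL_\circ=\sum_{l\ge1}z_0^l\sigma_\circ^l\otimes W^{1/2}A^{l-1}.
\]
In the Fourier basis, $\bL_\circ$ is block diagonal with blocks $\ell(z_j)$, where $z_j=z_0e^{2\pi\mathrm ij/T}$. The $(t,s)$ block of $\bL_\circ-\mathbf D\bL\mathbf D^{-1}$ is
\begin{align}\label{corner}
z_0^tW^{1/2}A^{t-1}\sum_{m\ge1}(z_0A)^{mT-s}.
\end{align}
So this difference has rank at most $p$.

For each pair $(a,b)$ of coordinates, extract from $\bL_\circ$ the corresponding $T\times T$ matrix, and place these $p^2$ matrices side by side. The result has squared singular values $\phi(z_j)$. The same operation on $\mathbf Q\bL$ gives squared singular values equal to the eigenvalues of $\Psi$. By \eqref{corner}, the columns extracted from $\bL_\circ-\mathbf D\mathbf Q\bL\mathbf D^{-1}$ lie in the complex span of $D\mathcal U$, of dimension at most $2p$. Hence the $(j+2p)$-th largest of the numbers $\phi(z_i)$ is at most $e^2$ times the $j$-th largest eigenvalue of $\Psi$. By \eqref{w1},
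\[
\sum_j\min(\phi(z_j),1/K)\le2p+2e^2p\le17p .
\]
Averaging over $z_0$ gives
\begin{align}\label{small}
\int\min(\phi,1/K)\le17p/T .
\end{align}

We next claim that, for every orthogonal projection $P$, every $\gamma\ge0$ and every $0<s\le1$,
\begin{align}\label{master}
\log\det(I+\tau\mathbf P\bL\bL^\top\mathbf P)\le2sp^2+e^2\tau\gamma(p+\rank P)+\frac{5T}s\int_{\{\phi>\gamma\}}u .
\end{align}
Let $\varrho'=\varrho e^{-sp/T}$. Conjugation by $\mathrm{diag}(\varrho'^{\,t})$ gives $\|\bL\|\le e^{1+sp}\max_{|z|=\varrho'}\|\ell(z)\|$. The Poisson kernel from radius $\varrho$ to radius $\varrho'$ is at most $4T/(sp)$. By subharmonicity,
\[
\log(1+\tau\|\bL\|^2)\le2sp+\max_{|z|=\varrho'}u\le2sp+e^2\tau\gamma+\frac{4T}{sp}\int_{\{\phi>\gamma\}}u .
\]
This bounds the contribution to \eqref{master} of each of the $p$ largest singular values of $\mathbf P\bL$.

By \eqref{corner} and interlacing, the other singular values contribute at most
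\[
\log\det(I+e^2\tau\,\mathbf R\bL_\circ\bL_\circ^*\mathbf R^*),
\]
where $R=PD^{-1}/e$ is a contraction of the same rank as $P$. Separate the Fourier blocks with $\phi(z_j)>\gamma$ from the rest, and use $\log\det(I+X_1+X_2)\le\log\det(I+X_1)+\tr X_2$ for $X_1,X_2\succeq0$. The last display is then at most
\[
\sum_{j:\ \phi(z_j)>\gamma}u(z_j)+e^2\tau\gamma\rank P .
\]
Averaging over $z_0$ proves \eqref{master}.

\subsection{Bounds on the symbol}

Write $z=\varrho w$ with $|w|=1$. The function
\[
e^{u(z)}|\det(I-zA)|^2=\det\big((I-zA)^*(I-zA)+e^2\tau\varrho^2W\big)
\]
is a positive trigonometric polynomial of degree at most $p$. By the Fej\'er--Riesz theorem, there are numbers $|\alpha_i|<1$ such that
\[
u(\varrho w)=\mathrm{const}+\sum_{i=1}^p\log|1-\alpha_iw|^2-\sum_{i=1}^p\log|1-\varrho\lambda_iw|^2 .
\]
Convolution with the Poisson kernel of parameter $r\in(0,1)$ replaces $w$ by $rw$ on the right. This kernel is at most $2/(1-r)$, and for $|v|\le1$,
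\[
|1-rv|^2-r|1-v|^2=(1-r)(1-r|v|^2)\ge0 .
\]
It follows that
\begin{align}\label{pot}
u(\varrho w)\le\frac2{1-r}\int u+g_r(w),\qquad g_r(w)=\sum_{i=1}^p\log\frac{|1-r\varrho\lambda_iw|^2}{r|1-\varrho\lambda_iw|^2}\ge0 .
\end{align}
The function $g_r$ depends on $A$ only through its eigenvalues, and its mean is $p\log(1/r)$.

By \eqref{small}, the set $\{\phi>1/K\}$ has measure at most $17Kp/T$, and the integral of $u$ over its complement is at most $17e^2\tau p/T$. Integrate \eqref{pot} over this set, with $1-r=68Kp/T\le1/2$. We get
\[
\int u\le\frac12\int u+\frac{136Kp^2+17e^2\tau p}{T},
\]
and hence
\begin{align}\label{total}
\int u\le C(Kp+\tau)p/T .
\end{align}
Part (i) follows from \eqref{master} with $P=I$, $\tau=p$, $\gamma=0$ and $s=1$.

For part (ii), put $\tau=ap$ and $n=T/p$. We first show that, for each fixed $M$,
\begin{align}\label{wiener}
\sum_{1\le h\le Mn}|\tr A^h|^2=o(p^2n).
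\end{align}
The left side is at most $\sum_{i,j}\min(Mn,2/|1-\lambda_i\bar\lambda_j|)$. If $|1-\lambda_i\bar\lambda_j|\le M'/n<1$, then $\lambda_i$ is within $2M'/n$ of $\lambda_j/|\lambda_j|$. By \eqref{spread}, there are $o(p^2)$ such pairs. The remaining pairs contribute at most $2p^2n/M'$. Since $M'$ is arbitrary, \eqref{wiener} follows.

Take $r=1-M/n$. By Parseval's identity,
\[
\int g_r^2=p^2\log^2r+2\sum_{h\ge1}\frac{(1-r^h)^2}{h^2}\varrho^{2h}|\tr A^h|^2 .
\]
Here $(1-r^h)/h\le\min(M/n,1/h)$. The terms with $h\le M'n$ sum to $o(p^2/n)$ by \eqref{wiener}, and the others to at most $Cp^2/(M'n)$. Thus $\int g_r^2=o(p^2/n)$.

Fix $0<\gamma\le1/K$. The set $\{\phi>\gamma\}$ has measure at most $17/(\gamma n)$. By \eqref{pot}, \eqref{total} and the Cauchy--Schwarz inequality,
\[
\int_{\{\phi>\gamma\}}u\le\frac{34}{\gamma M}\int u+\Big(\frac{17}{\gamma n}\int g_r^2\Big)^{1/2}\le\Big(\frac{C(K+a)}{\gamma M}+o(1)\Big)\frac{p^2}T .
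\]
As $M$ is arbitrary, the left side is $o(p^2/T)$. Insert this in \eqref{master}, divide by $p^2$, and let first $p\to\infty$ and then $\gamma,s\to0$. This proves part (ii).\qed

\section{Proof of Lemma~\ref{mart}}\label{appB}

We use Lindeberg's method for Stieltjes transforms \citep{Cha}, together with a Gaussian completion of the quadratic variation, as in \citet{Bol}.

Let $x_t^\top$ and $e_t^\top$ be the rows of $X$ and $e$, and put $V_t=\sum_{s\le t}x_sx_s^\top$. Choose $\delta\to0$ so that $\|V_T-V\|_F^2\le\delta p$ with probability tending to one. Replace $x_t$ by zero from the first time at which $\|(V_t-V)_+\|_F^2>\delta p$, where $(\cdot)_+$ denotes the positive part. This preserves the measurability of the rows, and it changes nothing on the above event. So we may assume that $N=(V_T-V)_+$ always satisfies $\|N\|_F^2\le\delta p$. As $V_T\preceq V+N$, we then have
\begin{align}\label{lev}
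\sum_t|x_t|^2\le2p,\qquad\sum_t|x_t|^4\le\|V_T\|_F^2\le4p .
\end{align}

Define $B_0=V$ and
\[
B_t=(B_{t-1}-x_tx_t^\top)_+=B_{t-1}-x_tx_t^\top+N_t,\qquad N_t\succeq0 .
\]
The map $(\cdot)_+$ is the Frobenius projection onto a convex cone containing $V+N-V_t$. Hence
\[
\|B_t-(V+N-V_t)\|_F=\Big\|\sum_{s\le t}N_s-N\Big\|_F
\]
is nonincreasing in $t$. It follows that $\sum_t\tr N_t\le2\sqrt\delta\,p$. Since $B_T=V-V_T+\sum_tN_t$, we also get $\E\tr B_T=o(p)$.

Fix $z$ with $\Im z>0$, and let $m_\infty$ be the Stieltjes transform at $z$ of the symmetrisation of $\mu_H$. For a $p\times p$ matrix $M$, put
\[
f(M)=\left|\frac1{2p}\tr\left(\frac1{\sqrt p}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}-zI\right)^{-1}-m_\infty\right|^2 .
\]
For $j\le3$, the $j$-th derivative of $f$ in a rank-one direction of norm $v$ is at most $C_zv^jp^{-1-j/2}$. In particular, if $\Sigma\succeq0$ and $G'$ is an independent standard Gaussian matrix, adding $\Sigma^{1/2}G'$ to the argument changes the expectation of $f$ by at most $C_z\tr\Sigma/p$.

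With an independent standard Gaussian matrix $G$, put
\[
M_t=\sum_{s\le t}x_se_s^\top+B_t^{1/2}G .
\]
Given the past of $(t,1)$, the matrix $M_{t-1}+N_t^{1/2}G'$ has the law of $M_t$ with $e_t$ replaced by an independent standard Gaussian vector. Exchange the coordinates of this vector for those of $e_t$, in order, and expand $f$ to third order. The first order terms vanish. Summing over $t$, we find that $|\E f(X^\top e)-\E f(V^{1/2}G)|$ is at most
\[
C_z\,\E\Big[\frac1p\Big(\tr B_T+\sum_t\tr N_t\Big)+\frac1{p^2}\sum_{t,i}|x_t|^2|a_{it}+a'_{it}|+\frac{b+1}{p^{3/2}}\sum_t|x_t|^3\Big].
\]
This tends to zero by \eqref{lev}, the Cauchy--Schwarz inequality and the assumptions. As $\E f(V^{1/2}G)\to0$, the Stieltjes transforms converge in probability at every $z$, and the lemma follows.\qed

\end{document}
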